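# The Order of Extremality Conditions and Error Bounds in Quadratically Constrained Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order conditions test a point along parabolas and may leave its optimality undecided. We determine how much further one must go when the objective and the $m$ inequality constraints are quadratic functions of $n$ variables, with $m$ fixed. Under the Mangasarian–Fromovitz condition, a feasible point is a local minimizer if and only if no polynomial curve of degree $O(n^m)$ gives feasible descent. For every $m\ge2$, this order cannot be lowered, even under linear independence and strict complementarity. We also show, without a constraint qualification, that a system of $p$ quadratic equations and inequalities has a local error bound with Hölder exponent $1/O(n^{p-1})$. This is sharp up to a constant factor for every fixed $p\ge3$, whereas the sharp exponent for $p=2$ is $1/4$. Hence an exponent independent of the dimension exists exactly when $p\le2$.

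**Key Words.** Quadratic constraints, local extrema, higher-order conditions, error bounds, variable multipliers.

## 1. Introduction

We study local optimality in the problem

$$\text{(P)}\qquad \min f^0(x),\quad\text{subject to } f^k(x)\le0,\quad k=1,\dots,m,\quad x\in R^n.$$

All the functions are *quadratic*, that is, polynomials of degree at most two. None is assumed convex.

Ben-Tal (Ref. 1) obtained necessary conditions by testing a feasible point $x^*$ along parabolas. He also noted that straight lines decide optimality completely in the convex case. In general, a gap remains between his necessary and his sufficient conditions. We ask what order is needed to close it.

The question concerns $p=m+1$ quadratic functions, namely $f^0-f^0(x^*)$ and the constraints. For arbitrary quadratic functions $q^1,\dots,q^p$ on $R^n$, we use two quantities.

(i) *The order of the error bound.* Impose each $q^k$ either as $q^k\le0$ or as $q^k=0$. Let $S$ be the solution set and $V(x)$ the largest violation at $x$. An error bound of order $\theta$, or Hölder exponent $1/\theta$, holds at $x^*\in S$ if

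$$\operatorname{dist}(x,S)^\theta\le C\,V(x)\quad\text{for all }x\text{ near }x^*.$$

Let $E(p,n)$ be the infimum of the orders valid for all such systems at all their solutions.

(ii) *The degree of the test curves.* Let $x^*$ lie in the closure of $\Omega=\{x:q^k(x)<0\text{ for all }k\}$. An *entering curve* is a polynomial map $x(t)$ with $x(0)=x^*$ and $x(t)\in\Omega$ for all small $t>0$. Let $K(p,n)$ be the least degree that always suffices for such a curve.

Our results are collected in Table 1, where $c_p>0$ depends only on $p$ and

$$B(p,n)=2^p\binom{n+p-1}{p-1}.$$

**Table 1.** Worst cases for $p$ quadratic functions of $n\ge2$ variables.

| | $p=1$ | $p=2$ | Fixed $p\ge3$, large $n$ |
|---|---|---|---|
| Order $E(p,n)$ | 2 | 4 | between $c_pn^{p-1}$ and $B(p,n)$ |
| Degree $K(p,n)$ | 1 | at most 4 | between $c_pn^{p-1}$ and $B(p,n)$ |

Since $B(p,n)=O(n^{p-1})$, the last column gives the exact rate of growth. The results have three consequences.

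(i) Under the Mangasarian–Fromovitz condition, the parabola test becomes necessary and sufficient once parabolas are replaced by curves of degree $B(m+1,n)$. For $m\ge2$, no degree $o(n^m)$ will do.

(ii) The order of the error bound jumps from a constant for two functions to order $n^2$ for three.

(iii) The order $n^2$ already occurs in minimizing a quadratic function over two ellipsoids (Corollary 4.1). This is the Celis–Dennis–Tapia problem, which can be solved to any prescribed accuracy in polynomial time (Ref. 2).

For $p$ *convex* quadratic inequalities, Wang and Pang (Ref. 3) obtained an error bound of order at most $2^p$. Luo and Sturm (Ref. 4) proved order 2 for one nonconvex quadratic function together with linear constraints. To our knowledge, the conjecture that order $2^p$ survives without convexity goes back to their work. Jiang and Li (Ref. 5) proved order 4 for the trust-region subproblem. Theorem 3.1 establishes that order for every pair of quadratic functions, and Example 4.1 refutes the conjecture for three.

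The bounds known for general polynomial systems are exponential in $n$ (Refs. 6 and 7). Estimates of the form $n^{O(p)}$ are familiar from the complexity and the algebraic degree of quadratic problems (Refs. 8 and 9). Our main point is that the algebraic rate $n^{p-1}$ is attained at a single real local minimizer. A topological precedent, which suggested this, is that three real quadrics can intersect in about a constant times $n^2$ components (Ref. 10).

Three is also the number of quadratic forms at which fixed multipliers cease to exist; compare Yuan's lemma (Ref. 11) with Example 2.1 of Ref. 1. Ben-Tal's remedy was to let the multipliers depend on the direction. Our examples are certified by multipliers that depend on the point and move along a curved hypersurface.

Throughout, a linear constraint counts as one of the $p$ functions. The letters $C$ and $c$ denote positive constants that may depend on the data.

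## 2. Conditions for Any Number of Functions

We use the two-homogeneous Bézout theorem (Ref. 12, Chapter 8). Consider $a+b$ polynomial equations in $(y,x)\in\mathbb C^a\times\mathbb C^b$, the $j$th having degrees at most $(a_j,b_j)$ in $(y,x)$. The number of isolated solutions is at most the coefficient of $Y^aX^b$ in $\prod_j(a_jY+b_jX)$.

The first lemma converts such a count into a gradient inequality. Reading exponents from a normalized blow-up is a method of Lejeune-Jalabert and Teissier (Ref. 13).

**Lemma 2.1.** Let $G$ be a polynomial on $\mathbb C^N$ with $G(z^*)=0$, and let $B\ge2$ be an integer. Consider the systems formed by an equation $G=\epsilon$ and $N-1$ affine relations among the functions $z_i$ and $\partial_iG$. If each has at most $B$ isolated solutions, then

$$|G|^{1-1/B}\le C|\nabla G|\quad\text{near }z^*.$$

**Proof.** We may assume that $G$ is not constant. Let $Z$ be the normalization of the closure, in $\mathbb C^N\times\mathbb P^{N-1}$, of the graph of $z\mapsto[\nabla G(z)]$. The projection $Z\to\mathbb C^N$ is proper and is an isomorphism over $\{\nabla G\ne0\}$. Delete the fibers of $G$ over its finitely many nonzero critical values.

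Let $Z_l$ be the part of $Z$ where the $l$th homogeneous coordinate is nonzero. The ratios $r_i=\partial_iG/\partial_lG$ are regular there. We claim that

$$G^{B-1}/(\partial_lG)^B\tag{1}$$

is also regular on $Z_l$. By normality, it suffices to check this along each prime divisor $D$ on which $\partial_lG$ vanishes. All partial derivatives vanish on $D$, so $G$ vanishes there too. Let $a$ and $b$ be the orders of $G$ and $\partial_lG$ along $D$.

Near a general point of $D$, both $Z$ and $D$ are smooth. If $u$ is a local equation of $D$, then $G$ and $\partial_lG$ are unit multiples of $u^a$ and $u^b$. The form $dG=\sum_i\partial_iG\,dz_i$ is divisible by $u^b$ but not by $u^a$. Thus $b\le a-1$.

Normalization is a finite map, so $N-1$ of the functions $z_i,r_i$ are algebraically independent on $D$. Together with $u$, they form local coordinates at a general point of $D$. Fix these $N-1$ functions at their values at that point. On the resulting curve, $G=\epsilon$ has $a$ distinct solutions for small $\epsilon\ne0$. At each of them $\partial_lG\ne0$, so they are isolated solutions of a system of the stated kind. Hence $a\le B$, and

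$$(B-1)a\ge B(a-1)\ge Bb.$$

This proves the claim.

The preimage of a small closed ball about $z^*$ is covered by the compact sets on which the $l$th homogeneous coordinate has largest modulus, $l=1,\dots,N$. On each, the corresponding function (1) is bounded. □

**Theorem 2.1.** *Error Bound.* Every system of $p$ quadratic equations and inequalities on $R^n$ has an error bound of order $B=B(p,n)$ at each solution $x^*$.

**Proof.** Discard the inequalities inactive at $x^*$. Where $V>0$, it is the maximum of the functions $q^j$ and, for equations, $-q^j$. At most $p$ of these attain the maximum simultaneously.

Take any $k\le p$ of these signed functions, say $g_1,\dots,g_k$. As in Ref. 7, form

$$G(y,x)=g_k(x)+\sum_{i<k}y_i\,[g_i(x)-g_k(x)].$$

The polynomial $G$ and its $k-1$ derivatives in $y$ have degrees at most $(1,2)$. The coordinates and the derivatives in $x$ have degrees at most $(1,1)$. In a system as in Lemma 2.1, Gaussian elimination leaves the derivatives in $y$ in at most $k-1$ relations. The number of isolated solutions is therefore at most the coefficient of $Y^{k-1}X^n$ in

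$$(Y+2X)^k(Y+X)^{n-1},$$

which is at most $B$.

We have $G(y,x^*)=0$ for every $y$, so Lemma 2.1 applies uniformly on the compact simplex of weights. If $g_1(x)=\dots=g_k(x)=V(x)>0$, then $G=V(x)$ and $\nabla_yG=0$. Thus, for such $x$ near $x^*$, every convex combination of the gradients satisfies

$$\Big|\sum_{i\le k}y_i\nabla g_i(x)\Big|\ge c\,V(x)^{1-1/B}.\tag{2}$$

Fix $0<\delta<c/B$. Given $x$ near $x^*$, let $z$ minimize $V(z)^{1/B}+\delta|z-x|$. Then $|z-x|\le V(x)^{1/B}/\delta$, so $z$ is near $x^*$. If $V(z)>0$, the first-order condition at $z$ contradicts (2). Hence $z\in S$. □

**Theorem 2.2.** *Test Curves.* If $x^*$ lies in the closure of $\Omega$, there is an entering curve of degree at most $B(p,n)$.

**Proof.** Take $x^*=0$ and discard the functions that are negative there. We may assume that some remain. Choose a closed orthant $O$ such that $0$ lies in the closure of $O\cap\Omega$.

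Choose a linear function $\ell$ that is positive on $O\setminus\{0\}$, and numbers $c_j>0$. Let the $c_j$ and the coefficients of $\ell$ be algebraically independent over the field generated by the data. For small $\epsilon>0$, consider

$$\min\{\ell(x):x\in O,\ q^j(x)\le-c_j\epsilon\text{ for all }j\}.$$

Minimizers exist, are nonzero, and tend to $0$ with $\epsilon$. Select one, $x(\epsilon)$, semialgebraically.

For small $\epsilon$, the support of $x(\epsilon)$ and the set $A$ of active quadratic constraints are constant. Let $H$ be the coordinate subspace given by that support, and put $\nu=\dim H$ and $k=|A|$. Then $x(\epsilon)$ locally minimizes $\ell$ on

$$X_\epsilon=\{x\in H:q^j(x)=-c_j\epsilon,\ j\in A\}.$$

In particular, $k\ge1$. Moreover, the restrictions to $H$ of $\ell$ and of the gradients $\nabla q^j(x(\epsilon))$, $j\in A$, are linearly dependent.

By Puiseux's theorem, $x(\epsilon)=\xi(t)$ with $\epsilon=t^e$ and $\xi$ analytic. Take $e$ minimal. The $e$ complex points $\xi(\omega t)$, $\omega^e=1$, are then distinct for small $t>0$. By analytic continuation, they all lie on the complexification of $X_\epsilon$ and satisfy the same dependence condition.

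Now take $\epsilon$ small and rational. By algebraic independence, $(-c_j\epsilon)_{j\in A}$ is a regular value of the complex map $(q^j|_H)_{j\in A}$. The map

$$(x,y)\mapsto\sum_{j\in A}y_j\nabla q^j(x)|_H,\qquad x\in X_\epsilon,\quad y\in\mathbb C^k,$$

has source and target of dimension $\nu$. Its fiber over the generic point $\ell|_H$ is therefore finite, so $\ell$ has finitely many complex critical points on $X_\epsilon$.

With $[y]\in\mathbb P^{k-1}$, these points are described by $k$ equations of degrees at most $(0,2)$ and $\nu-1$ equations of degrees at most $(1,1)$. The latter say that $\sum y_j\nabla q^j$ vanishes on $H\cap\ker\ell$. Bézout's theorem, applied in an affine chart containing all the solutions, gives

$$e\le2^k\binom{\nu-1}{k-1}\le B(p,n).$$

Along the Taylor polynomial of $\xi$ of degree $e$, we have $q^j\le-c_jt^e+O(t^{e+1})<0$ for every $j$. □

A *descent curve* for Problem (P) is a polynomial map $x(t)$ with $x(0)=x^*$ that is feasible and satisfies $f^0(x(t))<f^0(x^*)$ for all small $t>0$.

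**Corollary 2.1.** *Necessary and Sufficient Conditions.* Let $x^*$ be feasible for Problem (P), and put $B=B(m+1,n)$.

(a) The point $x^*$ is a strict local minimizer if and only if, for some $c>0$ and all $x$ near $x^*$,

$$\max\{f^0(x)-f^0(x^*),f^1(x),\dots,f^m(x)\}\ge c|x-x^*|^B.$$

(b) Assume the Mangasarian–Fromovitz condition: some $h$ satisfies $\nabla f^k(x^*)h<0$ for all active constraints. Then $x^*$ is a local minimizer if and only if there is no descent curve of degree at most $B$.

**Proof.** A strict local minimizer is an isolated solution of the system formed by the constraints and $f^0\le f^0(x^*)$. Thus (a) follows from Theorem 2.1.

In (b), necessity is clear. If $x^*$ is not a local minimizer, there are better feasible points arbitrarily near it. A small step along $h$ makes each of them strictly feasible and keeps it better. Now apply Theorem 2.2. □

## 3. Conditions for Two Functions

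Let $g$ be quadratic with $g(0)=0$. Either $\nabla g(0)\ne0$ or $g$ is a quadratic form. In both cases $|\nabla g|^2\ge c|g|$ near $0$. Steepest descent for $|g|$ therefore gives the following fact.

(F) Every $x$ near $0$ is joined to $\{g=0\}$ by a path of length at most $C|g(x)|^{1/2}$ along which $|g|$ decreases.

Together with the example $x_1^2\le0$, this gives $E(1,n)=2$. The same two cases show that a ray suffices as an entering curve when $p=1$.

**Lemma 3.1.** Let $q$ and $g$ be quadratic functions vanishing at $0$, with $\nabla q(0)\ne0$. Put $M=\{q=0\}$.

(a) If $x\in M$ is near $0$ and $g(x)=\epsilon>0$, then $x$ lies within $C\epsilon^{1/4}$ of $M\cap\{g\le0\}$.

(b) If $g$ takes negative values on $M$ arbitrarily near $0$, then some analytic curve in $M$ with $x(0)=0$ satisfies $g(x(t))\le-ct^4$ for small $t>0$.

**Proof.** Both assertions are unaffected by analytic changes of coordinates and by multiplying $g$ by a positive analytic function. They are clear if $g|_M$ has a nonzero gradient at $0$. Otherwise, subtract a multiple of $q$ so that $g$ becomes a quadratic form.

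Write $x=(u,w)$, where $w$ is the linear part of $q$, and parametrize $M$ by $u$. Suppose that $g(u,0)$ is negative in some direction. Then $g|_M$ is uniformly strictly concave in that direction near $0$. A step of length $C\epsilon^{1/2}$, with the appropriate sign, proves (a), and (b) is immediate.

We may thus assume that $u=(a,b)$ and $g(u,0)=|a|^2$. Completing squares, by a linear change of coordinates that keeps $w$, gives

$$g=|a|^2+\gamma w^2\qquad\text{or}\qquad g=|a|^2+b_1w.$$

Write $q=w(1+l(x))-Q(u)$, with $l$ linear and $Q$ a quadratic form. Take $x/(1+l(x))$ as the new variable. This preserves the form of $g$ up to a positive factor and turns $M$ into $\{w=Q(u)\}$. Put $Q_0(b)=Q(0,b)$.

*Case 1:* $g|_M=|a|^2+\gamma Q^2$.

If $\gamma>0$, then $|a|$ and $|Q_0(b)|$ are $O(\epsilon^{1/2})$. Set $a=0$ and use (F) to move $b$ by $O(\epsilon^{1/4})$ to a zero of $Q_0$.

If $\gamma\le0$, the function $|a|-|\gamma|^{1/2}|Q|$ is at most $\epsilon^{1/2}$ at $x$. It decreases at rate at least $1/2$ as $a$ moves straight to $0$, where it is nonpositive. This proves (a).

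Negative values near $0$ require $\gamma<0$ and $Q_0\not\equiv0$, because $Q_0\equiv0$ implies $|Q|\le C|u||a|$. A ray in $\{a=0\}$ then proves (b).

*Case 2:* $g|_M=|a|^2+b_1Q$.

Write $Q=Q_0(b)+2a^TDb+a^TAa$. Completing the square in $a$ gives analytic coordinates $(\tilde a,b)$ in which

$$g|_M=|\tilde a|^2+\psi(b),\qquad\psi(b)=b_1Q_0(b)-b_1^2N(b),$$

$$N(b)=(Db)^T(I+b_1A)^{-1}Db\ge0.$$

If $\psi(b)\le0$, it suffices to shorten $\tilde a$ by at most $\epsilon^{1/2}$. Otherwise $0<\psi(b)\le\epsilon$, and we set $\tilde a=0$ at a cost of at most $\epsilon^{1/2}$. It remains to move $b$ into $\{\psi\le0\}$.

If $|b_1|\le\epsilon^{1/4}$, set $b_1=0$. Assume therefore that $|b_1|>\epsilon^{1/4}$, so that $\psi(b)/|b_1|\le\epsilon^{3/4}$.

If $|b_1|N(b)\le\epsilon^{1/2}$, then $|Q_0(b)|\le2\epsilon^{1/2}$. By (F), a move of length $O(\epsilon^{1/4})$ reaches a zero of $Q_0$, where $\psi\le0$.

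If $|b_1|N(b)>\epsilon^{1/2}$, then for $1\le\tau\le2$,

$$\frac{d}{d\tau}\,\frac{\psi(\tau b)}{\tau^3|b_1|}=-|b_1|(Db)^T(I+\tau b_1A)^{-2}Db\le-\tfrac12\epsilon^{1/2}.$$

Hence $\psi(\tau b)\le0$ at $\tau=1+2\epsilon^{1/4}$. This proves (a).

In (b), we have $\psi\not\equiv0$. If $Q_0\not\equiv0$, the cubic form $b_1Q_0$ is negative on some ray. Otherwise $D\ne0$, and $\psi\le-ct^4$ on a general ray. □

**Theorem 3.1.** Every system of two quadratic equations or inequalities has an error bound of order 4 at each solution. This order is sharp for $n\ge2$. Moreover, $K(2,n)\le4$.

**Proof.** Call the functions $q$ and $g$, and take $x^*=0$. We may assume that both vanish there, since otherwise the case $p=1$ applies.

Suppose first that $\nabla q(0)\ne0$. Applying Lemma 3.1(a) to $\pm g$ and using the intermediate value theorem on $M$, we obtain the same estimate for $M\cap\{g=0\}$. Let $\epsilon=V(x)>0$.

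If the constraint on $q$ is an equation or is violated, move $x$ by $O(\epsilon)$ onto $M$ and apply the lemma. Otherwise, follow the path (F) for $g$. It either ends in $S$ or meets $M$ at a point with $|g|\le\epsilon$, where the lemma applies.

If both gradients vanish at $0$, the functions are forms, and we factor out their common kernel. At each unit solution, either a constraint is inactive or some gradient is nonzero, so the error bound holds there. By compactness, $\operatorname{dist}(x,S)^4\le CV(x)$ on the unit sphere. Homogeneity extends this to the unit ball.

For sharpness, take the system $x_1^2\le0$, $x_2^2-x_1\le0$ and the points $(t^2,t,0,\dots,0)$.

Finally, let $0$ lie in the closure of $\Omega$. If both gradients vanish, $\Omega$ is a cone and contains a ray. If only $\nabla g(0)$ vanishes, the open symmetric cone $\{g<0\}$ contains a direction $h$ with $\nabla q(0)h<0$. A ray also works if both gradients are nonzero and do not point in opposite directions.

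If they point in opposite directions, moving a point of $\Omega$ along $\nabla q(0)$ onto $M$ decreases $g$. Thus Lemma 3.1(b) applies. Subtract $\delta t^4\nabla q(0)$ from its curve, with $\delta>0$ small, and truncate at degree four. □

## 4. Lower Bounds for Three or More Functions

We begin with a short example that shows the role of variable multipliers.

**Example 4.1.** Let $x=(s,u,v,z_1,\dots,z_r)$, so that $n=r+3$, and put $z_0=1$. For a scalar $\lambda$, let

$$L(x,\lambda)=\sum_{j=1}^r(z_j-\lambda z_{j-1})^2+z_r^2+(u-\lambda v)^2-2(s-\lambda)^2.$$

Define three quadratic functions by the identity

$$L(x,\lambda)=(1+\lambda)^2q^1(x)+(1-\lambda)^2q^2(x)+(1-\lambda^2)q^3(x).$$

They vanish at the point $x^*$ with $v=1$ and all other coordinates zero.

Suppose that $x$ is near $x^*$ and all $q^k(x)\le0$. Choose $\lambda=s$. The three weights are positive and $L(x,s)$ is a sum of squares, so all the squares and all the $q^k(x)$ vanish. This forces $z_j=s^j$ and $z_r=0$, then $s=u=0$, and finally $v=1$. Thus $x^*$ is an isolated solution.

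On the curve

$$z_j=s^j,\qquad u=sv,\qquad v=\Big(2-\sum_{j=1}^rs^{2j-2}\Big)^{1/2},$$

we have $L(x,\lambda)=s^{2r}$ for every $\lambda$. Hence $V=O(s^{2r})$, and $E(3,n)\ge2n-6$. This exceeds $2^3$ as soon as $n\ge8$.

In this example the multipliers move on a conic. To reach the full rate, we replace the conic by a hypersurface of high degree close to a sphere.

Fix $m\ge2$ and an even integer $d\ge2$. Write

$$\lambda=(\bar\lambda,\lambda_m)\in R^{m-1}\times R,\qquad\lambda^*=(0,1),\qquad\rho=|\lambda|^2-1.$$

Then $(\bar\lambda,\rho)$ are analytic coordinates near $\lambda^*$. We write $\phi\equiv\psi$ if $\phi-\psi$ is $\rho^{d+1}$ times a function analytic near $\lambda^*$.

A *dual function of size $N$* is a function given near $\lambda^*$ by

$$\phi(\lambda)=\min_{z\in R^N}\mathcal L(z,\lambda).$$

Here $\mathcal L$ is quadratic in $z$, its coefficients are affine in $\lambda$, and its Hessian in $z$ is positive definite at $\lambda^*$. Dual functions can be added, in which case their sizes add. They can also be shifted by constants and multiplied by positive constants. One example is

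$$-\rho=\min_{z\in R^m}(|z|^2-2z^T\lambda+1),\tag{3}$$

with minimizer $z=\lambda$.

Call a square matrix $X(\lambda)$ *conformal* if it is linear in $\lambda$ and $X^TX=|\lambda|^2I$. The next lemma rests on the lattice factorization of lossless filters (Ref. 14), which is also used in quantum signal processing (Ref. 15).

**Lemma 4.1.** There is an integer $r$, depending only on $m$, such that every monomial $\mu(\lambda)$ of degree $e\ge1$ can be written as

$$\mu(\lambda)=b^TX_e(\lambda)\cdots X_1(\lambda)a,$$

with unit vectors $a,b\in R^r$ and conformal matrices $X_j$. There is also a symmetric conformal matrix of order $r$.

**Proof.** Take real symmetric matrices $\gamma_1,\dots,\gamma_m$ of order $2^m$ that anticommute and satisfy $\gamma_i^2=I$. Then $\Gamma=\sum\lambda_i\gamma_i$ is symmetric and conformal. For fixed $i$, the matrix $U=\gamma_i\Gamma$ is conformal, and $U+U^T=2\lambda_iI$.

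Consider first $\mu=\lambda_i^e$. Put $A(\zeta)=((1+\zeta)/2)^e$. By the Fejér–Riesz theorem, there is a real polynomial $\tilde A$ of degree at most $e$ such that

$$v(\zeta)=(A(\zeta),\tilde A(\zeta))^T=\sum_jv_j\zeta^j$$

has unit length on $|\zeta|=1$. The coefficient of $\zeta^e$ in $|v|^2=1$ gives $v_e^Tv_0=0$.

Let $\Pi_e$ be the orthogonal projector of $R^2$ onto the span of $v_e$. Then $(\zeta^{-1}\Pi_e+I-\Pi_e)v$ is a polynomial of degree at most $e-1$, again of unit length on the circle. By induction,

$$v(\zeta)=(\zeta\Pi_e+I-\Pi_e)\cdots(\zeta\Pi_1+I-\Pi_1)a_0,\qquad|a_0|=1.$$

The matrices $X_j=\Pi_j\otimes U+(I-\Pi_j)\otimes U^T$ are conformal. For $|\lambda|=1$ we have $U^T=U^{-1}$, and so

$$((1,0)\otimes I)\,X_e\cdots X_1\,(a_0\otimes I)=U^{-e}A(U^2)=\lambda_i^eI.$$

By homogeneity, the outer two expressions agree for every $\lambda$. Any diagonal entry gives the required representation.

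For a general monomial, take the tensor product of $m$ such spaces and let the matrices for $\lambda_i$ act on the $i$th factor. Tensoring $\Gamma$ with an identity matrix gives the last assertion. □

**Lemma 4.2.** Let $\mu$ be a monomial of degree $e\ge1$, and let $h(\rho)$ be a polynomial of degree at most $d$. There is a dual function of size $r(e+2d)$ with

$$\phi_{\mu,h}\equiv\mu(\lambda)h(\rho)+R_{\mu,h}(\rho).$$

Here $R_{\mu,h}$ is a polynomial in $\rho$ alone, of degree at most $d$, with $R_{\mu,h}(0)=0$. Its coefficients are polynomials in those of $h$.

**Proof.** Take $a,b,X_1,\dots,X_e$ from Lemma 4.1, and put $l=e+2d$. For $e<j\le l$, let $X_j$ be one fixed symmetric conformal matrix. With $z_0=a$ and real parameters $\eta_0,\dots,\eta_d$, define

$$\mathcal L=\sum_{j=1}^l\big(3|z_j|^2-2z_j^TX_jz_{j-1}\big)-2\sum_{i=0}^d\eta_i\,b^Tz_{e+2i}.$$

The matrices $Y_j=|\lambda|^{-j}X_j\cdots X_1$ are orthogonal, and $Y_{e+2i}=Y_e$. The substitution $z_j=Y_j\zeta_j$ gives

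$$\mathcal L=\zeta^T(T\otimes I)\zeta-2|\lambda|\,a^T\zeta_1-2\sum_i\eta_i\,(Y_e^Tb)^T\zeta_{e+2i}.$$

Here $T$ is tridiagonal of order $l$, with diagonal entries $3$ and adjacent entries $-|\lambda|$. It is positive definite for $|\lambda|<3/2$.

Put $\sigma=|\lambda|^2$, and let $\Delta_j(\sigma)$ be the determinant of the corresponding matrix of order $j$. Then

$$\Delta_0=1,\qquad\Delta_1=3,\qquad\Delta_j=3\Delta_{j-1}-\sigma\Delta_{j-2},$$

and $(T^{-1})_{1j}=|\lambda|^{j-1}\Delta_{l-j}/\Delta_l$. Since $b^TY_ea=\mu/|\lambda|^e$, we obtain

$$\min\mathcal L=-\sigma(T^{-1})_{11}-\sum_{i,j}\eta_i\eta_j(T^{-1})_{e+2i,\,e+2j}-\frac{2\mu}{\Delta_l}\sum_{i=0}^d\eta_i\sigma^i\Delta_{2d-2i}.\tag{4}$$

The first two terms depend on $\lambda$ only through $\rho$.

The polynomial $\sigma^i\Delta_{2d-2i}$ has degree at most $d$ and vanishes to order exactly $i$ at $\sigma=0$. These $d+1$ polynomials therefore form a basis of the polynomials of degree at most $d$. Since $\Delta_l(1)>0$, there is a unique $\eta$, linear in $h$, for which the coefficient of $\mu$ in (4) is $\equiv h$. Take the Taylor polynomial of the first two terms, and remove its constant term by shifting $\mathcal L$. □

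The next lemma removes the unwanted terms $R_{\mu,h}$ on a suitable hypersurface. Put

$$W(\lambda)=\sum_{i=1}^{m-2}(\lambda_{i+1}-\lambda_i^d)^2,$$

with $W=0$ when $m=2$.

**Lemma 4.3.** For either choice of sign, there are a constant $K>0$ and dual functions $\alpha,\beta_0$, of size at most $d$ times a constant depending only on $m$, with the following properties. Put

$$\beta=\beta_0+K\rho/(1+\lambda_m),\qquad\Sigma=\{\alpha=0\}.$$

(a) We have $\alpha(\lambda^*)=\beta(\lambda^*)=0$, and $\nabla\beta(\lambda^*)=-\nabla\alpha(\lambda^*)$ is a positive multiple of the last coordinate vector.

(b) On $\Sigma$ near $\lambda^*$, the function $\rho$ equals $\lambda_{m-1}^d$ times a positive analytic function, and

$$\beta=W\pm\rho^d+O(\rho^{d+1}).\tag{5}$$

(c) One summand of $\alpha$ is a positive multiple of (3).

**Proof.** Let $\mu_1=\lambda_{m-1}^d$ and $\mu_2=\lambda_m\mu_1$. For a small parameter $\kappa>0$, set

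$$\alpha=-\rho+\kappa(\phi_{\mu_1,1}+\phi_{\mu_2,1})\equiv\kappa(1+\lambda_m)\mu_1-\rho\,u_\kappa(\rho).$$

The polynomial $u_\kappa$ is affine in $\kappa$, and $u_0=1$. This gives the first assertion in (b).

Let $g_\kappa$ be the Taylor polynomial of degree $d$ of $1/u_\kappa$. On $\Sigma$, up to errors $O(\rho^{d+1})$,

$$\kappa(\mu_1+\mu_2)=\rho u_\kappa,\qquad\rho/(1+\lambda_m)=\kappa\mu_1g_\kappa.\tag{6}$$

The polynomial $W$ has at most $3m$ monomials, each of degree between $2$ and $2d$. By Lemma 4.2, there is a dual function $\phi_W\equiv W+R_W(\rho)$. For a polynomial $h$ of degree at most $d-1$, to be chosen, set

$$\beta_0=\phi_W+\phi_{\mu_1,\,\kappa(h-Kg_\kappa)}+\phi_{\mu_2,\,\kappa h}.$$

The sizes are as stated, and

$$\beta\equiv W+K\Big[\frac{\rho}{1+\lambda_m}-\kappa\mu_1g_\kappa\Big]+\kappa(\mu_1+\mu_2)h+R(\rho;\kappa,h).$$

The polynomial $R$ vanishes at $\rho=0$ and depends smoothly on $(\kappa,h)$ near $\kappa=0$. At $\kappa=0$ it equals a polynomial $R_0$ that is independent of both $h$ and $K$. Fix $K>0$ with $K/2+R_0'(0)>0$.

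By (6), relation (5) holds provided that

$$\rho\,u_\kappa h+R(\rho;\kappa,h)\equiv\pm\rho^d.$$

Comparing the coefficients of $\rho,\dots,\rho^d$ gives $d$ equations for the $d$ coefficients of $h$. At $\kappa=0$ they read $\rho h+R_0=\pm\rho^d$. This system has a solution, and its Jacobian in $h$ is the identity. The implicit function theorem gives a solution for all small $\kappa>0$. Fix such a $\kappa$.

In the coordinates $(\bar\lambda,\rho)$, the derivatives of $\alpha$ and $\beta$ in $\bar\lambda$ vanish at $\lambda^*$. Their derivatives in $\rho$ are $-u_\kappa(0)<0$ and $K/2+\partial_\rho R(0;\kappa,h)>0$. Multiplying $\alpha$ by a positive constant now gives (a). □

**Theorem 4.1.** *Sharpness.* For each $m\ge2$ there is a constant $C_m$ with the following property. For every even $d\ge2$ and every $n\ge C_md$, there are two problems $(\mathrm P^+)$ and $(\mathrm P^-)$ of the form (P). Each has a point $x^*$ at which $f^0,\dots,f^m$ vanish, the constraint gradients are linearly independent, and the Kuhn–Tucker conditions hold with all multipliers equal to one. Moreover:

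(a) The point $x^*$ is a strict local minimizer of $(\mathrm P^+)$, but there are feasible points $x\ne x^*$, arbitrarily near $x^*$, with

$$f^0(x)\le C|x-x^*|^{d^m}.$$

(b) The point $x^*$ is not a local minimizer of $(\mathrm P^-)$, but all feasible $x$ near $x^*$ satisfy

$$f^0(x)\ge-C|x-x^*|^{d^m}.$$

Every descent curve has degree at least $d^m/2$.

**Proof.** Let $\mathcal L_\alpha(z,\lambda)$ and $\mathcal L_\beta(w,\lambda)$ represent the dual functions $\alpha$ and $\beta_0$ of Lemma 4.3. Denote their minimizers by $z(\lambda)$ and $w(\lambda)$. For $x=(v,z,w,s)$, with $v\in R$ and $s\in R^{m-1}$, put

$$L(x,\lambda)=v^2\mathcal L_\alpha(z/v,\lambda)+\mathcal L_\beta(w,\lambda)-K\big[(1+\lambda_m)|s|^2-2s^T\bar\lambda+1-\lambda_m\big].$$

This is quadratic in $x$ and affine in $\lambda$. The number of variables is at most $C_md$. We raise it to $n$ by adding squares of new variables to $\mathcal L_\beta$.

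With $s(\lambda)=\bar\lambda/(1+\lambda_m)$, completing squares gives

$$L=v^2\alpha+\beta+\|z-vz(\lambda)\|_\lambda^2+\|w-w(\lambda)\|_\lambda^2-K(1+\lambda_m)|s-s(\lambda)|^2.\tag{7}$$

The two norms come from the positive definite Hessians. Define

$$f^k=\partial L/\partial\lambda_k\quad(1\le k\le m),\qquad f^0=L(\cdot,\lambda^*)-\sum_{k=1}^mf^k,$$

and let $x^*=(1,z(\lambda^*),w(\lambda^*),0)$. Then

$$L(x,\lambda)=f^0(x)+\sum_{k=1}^m(1+\lambda_k-\lambda_k^*)f^k(x).\tag{8}$$

By (7) and Lemma 4.3(a), the function $L$ and its derivatives in $x$ and $\lambda$ vanish at $(x^*,\lambda^*)$. Hence all $f^k(x^*)=0$, and the Kuhn–Tucker conditions hold as stated.

We next construct feasible points. At $x=(v,vz(\lambda),w(\lambda),s)$,

$$(f^1,\dots,f^m)=v^2\nabla\alpha(\lambda)+\nabla\beta_0(\lambda)+K(2s,\,1-|s|^2).$$

The Jacobian of the right side in $(s,v)$ is nonsingular at $s=0$, $v=1$, $\lambda=\lambda^*$. This proves linear independence of the constraint gradients. It also gives a locally unique smooth family $x(\lambda)$ of points of this form at which all the constraints vanish, with $x(\lambda^*)=x^*$.

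By (7) and (8),

$$f^0(x(\lambda))\le\beta(\lambda)\quad\text{for }\lambda\in\Sigma.\tag{9}$$

By Lemma 4.3(c), one block of $x(\lambda)$ equals $v\lambda$. Therefore

$$|\lambda-\lambda^*|\le C|x(\lambda)-x^*|.\tag{10}$$

Conversely, let $x=(v,z,w,s)$ be any feasible point near $x^*$. The map $\lambda\mapsto s(\lambda)$ is a local diffeomorphism from $\Sigma$ to $R^{m-1}$. Choose $\lambda\in\Sigma$ with $s(\lambda)=s$. The negative square in (7) then disappears, and the multipliers in (8) are positive. Thus

$$f^0(x)\ge L(x,\lambda)\ge\beta(\lambda),\qquad|\bar\lambda|\le C|x-x^*|.\tag{11}$$

Finally, let $\lambda(t)$ be the curve in $\Sigma$ with $\lambda_i=t^{d^{i-1}}$ for $i<m$. On it $W=0$, and by Lemma 4.3(b),

$$ct^{d^m}\le\pm\beta(\lambda(t))\le Ct^{d^m}.\tag{12}$$

(a) Take the plus sign. By Lemma 4.3(b), $\beta>0$ on $\Sigma\setminus\{\lambda^*\}$ near $\lambda^*$. If $x$ is feasible and $f^0(x)\le0$, equality holds throughout the first chain in (11). Hence $\lambda=\lambda^*$, the squares in (7) vanish, and all the constraints are active. By local uniqueness, $x=x(\lambda^*)=x^*$. Thus $x^*$ is a strict local minimizer. By (9), (10) and (12), the points $x(\lambda(t))$ satisfy the stated estimate.

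(b) Take the minus sign. By (9) and (12), $x^*$ is not a local minimizer.

Suppose that $\lambda\in\Sigma$ and $\beta(\lambda)<0$. Then $W\le2\rho^d\le C|\lambda_{m-1}|^{d^2}$, and so

$$|\lambda_{i+1}|\le|\lambda_i|^d+C\lambda_{m-1}^2,\qquad1\le i\le m-2.$$

Descending induction on $i$ gives $|\lambda_{m-1}|\le|\lambda_{i+1}|\le2|\lambda_i|^d$ near $\lambda^*$. Therefore

$$\beta\ge-2\rho^d\ge-C|\lambda_1|^{d^m}.$$

Together with (11), this proves the lower estimate for $f^0$.

Along a descent curve of degree $j$, the objective is a nonzero polynomial in $t$ of degree at most $2j$. By that estimate, it vanishes to order at least $d^m$ at $t=0$. Hence $2j\ge d^m$. □

Put $p=m+1$ and take the largest even $d\le n/C_m$. Part (a) gives $E(p,n)\ge d^m$. In part (b), linear independence implies the Mangasarian–Fromovitz condition, so $x^*$ lies in the closure of $\Omega$. Every entering curve is a descent curve, and hence $K(p,n)\ge d^m/2$. This completes the proof of Table 1.

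**Corollary 4.1.** *Two Ellipsoids.* For $m=2$, the problem $(\mathrm P^+)$ of Theorem 4.1 can be chosen with both constraint functions strictly convex.

**Proof.** Homogenize $L(\cdot,\lambda)$ to a quadratic form $\hat L(\cdot,\lambda)$ on $R^{n+1}$. Since $\beta>0$ on $\Sigma\setminus\{\lambda^*\}$, the open set $\{\alpha>0,\ \beta>0\}$ contains points near $\lambda^*$. At such a point, (7) shows that $\hat L$ has $n$ positive squares and one negative square.

We can therefore choose $\lambda^1,\lambda^2$ in this set, with $\lambda^*,\lambda^1,\lambda^2$ affinely independent, so that both forms are positive definite on one hyperplane $H$. They vanish at $(1,x^*)$, so this point is not in $H$. On the affine space $(1,x^*)+H$, define

$$g^1=\hat L(\cdot,\lambda^1),\qquad g^2=\hat L(\cdot,\lambda^2),\qquad g^0=\hat L(\cdot,\lambda^*)-g^1-g^2.$$

The functions $g^1$ and $g^2$ are strictly convex.

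Central projection identifies this affine space with the original one near $x^*$, and it multiplies all the functions by a common positive factor. The gradients of $g^1$ and $g^2$ at $x^*$ are thus independent, and the multipliers equal one.

For $\lambda$ near $\lambda^*$, the function $\hat L(\cdot,\lambda)$ is a combination of $g^0,g^1,g^2$ with positive coefficients. Suppose that all $g^k\le0$ at a point near $x^*$. The choice of $\lambda$ made for (11) gives $L\ge0$, so all the $g^k$ vanish there. Then all the $f^k$ vanish, and the point is $x^*$.

At the points corresponding to $x(\lambda(t))$, all the $g^k$ are $O(t^{d^2})$. By linear independence, a correction of length $O(t^{d^2})$ makes these points feasible. Their distance from $x^*$ remains at least $ct$, and their objective values remain $O(t^{d^2})$. □

**Remark 4.1.** The constants $c_p$ obtained here are small, and we have not determined the leading constants in Table 1. Theorem 3.1 concerns two functions with no further constraints. We do not know whether order 4 persists when arbitrarily many linear inequalities are added.
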